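\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\argmin}{argmin}

\title{The proximal Ravine method:\\ optimal composite minimization by taking the proximal step last}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

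\begin{abstract}
The Nesterov and Ravine methods alternate a gradient step and an extrapolation, and for a smooth objective they generate the same points. A non-smooth convex term brings in a third operation, the proximal step, which can be placed before the extrapolation, as in FISTA, or after it. We study the second choice in a real Hilbert space, with general extrapolation coefficients and stochastic gradient errors. The resulting method has feasible iterates and satisfies the same bound as FISTA. It also tolerates the over-relaxation of the optimized gradient method (OGM), with no correcting term, and then satisfies exactly the bound of OGM for smooth problems. It is minimax optimal when the initial error is measured from the fixed point of the iteration. For the usual initial condition it is within one gradient evaluation of optimal. Only its last step depends on the horizon. With the same coefficients, the FISTA order fails to converge on an $\ell^1$-regularized problem in the plane. Under square-summable weighted errors, we also prove an almost sure rate, almost sure weak convergence of the iterates, and fast decay of the subgradients.
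\end{abstract}

\noindent\textbf{Keywords} Ravine method $\cdot$ composite optimization $\cdot$ optimized gradient method $\cdot$ exact complexity $\cdot$ stochastic errors $\cdot$ Lyapunov analysis

\noindent\textbf{Mathematics Subject Classification} 65K05 $\cdot$ 90C15 $\cdot$ 90C25 $\cdot$ 90C60

\section{Introduction}

Let $\cH$ be a real Hilbert space. We consider the problem
\[
(\mathcal P)\qquad \min\{F(x):=f(x)+g(x):\ x\in\cH\}
\]
under the assumptions
\begin{equation}\tag{H}\label{H}
\begin{cases}
f:\cH\to\R \text{ is convex and differentiable, and $\nabla f$ is $L$-Lipschitz continuous};\\
g:\cH\to\R\cup\{+\infty\}\text{ is proper, convex and lower semicontinuous};\\
S=\argmin F\neq\emptyset,\text{ and the step-size $s$ satisfies } sL\in\,]0,1].
\end{cases}
\end{equation}
The \emph{proximal Ravine method} starts from $w_0\in\cH$, sets $y_1=\prox_{sg}(w_0)$, and computes for $k\ge1$
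\begin{equation}\tag{PRAG}\label{PRAG}
\begin{cases}
w_k=y_k-s\big(\nabla f(y_k)+e_k\big),\\[1mm]
y_{k+1}=\prox_{(1+\beta_k)sg}\big(w_k+\gamma_k(w_k-w_{k-1})+\beta_k(w_k-y_k)\big),
\end{cases}
\end{equation}
where
\begin{equation}\label{coef}
\gamma_k=\frac{t_k-1}{t_{k+1}},\qquad \beta_k=\eta\,\frac{t_k}{t_{k+1}},\qquad t_1=1,\quad t_k\ge1,\quad \eta\in[0,1].
\end{equation}
The parameters have the following meaning.
\begin{enumerate}[a)]
\item The deterministic sequence $(t_k)$ encodes the extrapolation coefficients. As in \cite{AFK}, up to a shift of the index, the basic condition is
\begin{equation}\tag{$K_1$}\label{K1}
t_{k+1}^2-t_{k+1}\le t_k^2 .
\end{equation}
The case of equality is called \emph{Nesterov's rule}.
\item The number $\eta$ is an over-relaxation. For $\eta=0$, \eqref{PRAG} is the Ravine method followed by a proximal step. For $\eta=1$ and Nesterov's rule, it is the optimized gradient method (OGM) of \cite{KF} followed by a proximal step.
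\item The $e_k$ are conditionally centered errors. The deterministic method has $e_k\equiv0$.
\end{enumerate}
For $x^\star\in S$ we write $w^\star=x^\star-s\nabla f(x^\star)$. The pair $(y_k,w_k)\equiv(x^\star,w^\star)$ is a fixed point of the deterministic method. Since $\mathrm{Id}-s\nabla f$ is nonexpansive, every $x_0\in\cH$ satisfies
\begin{equation}\label{init}
w_0=x_0-s\nabla f(x_0)\quad\Longrightarrow\quad \norm{w_0-w^\star}\le\norm{x_0-x^\star}.
\end{equation}

Attouch, Fadili and Kungurtsev \cite{AFK} analyze the stochastic Ravine method by identifying it with Nesterov's method. This is possible because two operations have only one cyclic order. Three operations have two. Gradient step, proximal step, extrapolation is the order of FISTA, which we call the \emph{Nesterov order}. Gradient step, extrapolation, proximal step is the order of \eqref{PRAG}, which we call the \emph{Ravine order}. We ask whether the Ravine order is accelerated, and whether the choice of order matters. The answer to both questions is yes.

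\subsection{Historical aspects}
The Ravine method goes back to Gelfand and Tsetlin \cite{GT}. Its relation with Nesterov's method \cite{Nes} was clarified in \cite{AF}, and \cite{AFK} treats general coefficients and stochastic errors. The latter paper observes that Hessian-driven damping is explicit in one method and implicit in the other, and leaves the resulting non-smooth extensions for further research. Replacing the gradient step of the Ravine method by a proximal gradient step, as in \cite{AF}, gives the extrapolated sequence of FISTA \cite{BT}.

For $g=0$, Nesterov's bound is asymptotically $2LR^2/n^2$, where $R$ is the initial distance to $S$. Building on \cite{DT}, Kim and Fessler \cite{KF} halved it with OGM. Drori \cite{Drori} proved that the bound of OGM is exactly the minimax risk. The methods lying between Nesterov's and OGM, and their Lyapunov functions, are studied in \cite{PPR}.

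\subsection{Inertial proximal gradient algorithms}
FISTA may evaluate $\nabla f$ outside $\dom g$. This can be avoided by averaging \cite{AT} or by an additional projection \cite{GD}. Carrying the factor two of OGM over to $(\mathcal P)$ has proved harder. The closest results that we know are the following.

Taylor, Hendrickx and Glineur \cite{THG} proposed a variant of FISTA and a proximal version of OGM, called POGM. Both end each iteration with a proximal step, but they correct the extrapolation by a multiple of the previous proximal residual. Their computations put the worst case of POGM about $12\%$ above that of OGM. Bok and Altschuler \cite{BA} proved a bound for POGM that is about $1.3$ times that of OGM.

Jang, Das Gupta and Ryu \cite{JGR} found by computer-assisted design the method OptISTA, which is exactly minimax optimal for the initial condition $\dist(x_0,S)\le R$. Its step-sizes depend on the total number of iterations, which must therefore be fixed in advance.

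The shifted fixed point $w^\star$ is familiar from the backward--forward algorithm \cite{APR}.

\subsection{Contributions}
\begin{enumerate}[(i)]
\item For every $\eta\in[0,1]$ and every sequence satisfying \eqref{K1}, the iterates of \eqref{PRAG} obey the bound of FISTA. Enlarging the last coefficient $t_N$ gains an asymptotic factor $1+\eta$ (Theorem~\ref{thm:values}).
\item For $\eta=1$ we obtain the bound of smooth OGM without any loss (Corollary~\ref{cor:opt}). It is exactly minimax optimal for the initial condition $\norm{w_0-w^\star}\le R$. For the usual initial condition, the only cost is the gradient evaluation in \eqref{init}. To our knowledge, this is the first method for $(\mathcal P)$ that reaches the optimal leading constant without knowing the horizon in advance.
\item With the same coefficients, the Nesterov order can fail to converge (Theorem~\ref{thm:cycle}).
\item For all $\eta\in[0,1]$, square-summable weighted errors preserve the rate almost surely, and the iterates converge weakly almost surely if $t_k\to+\infty$ (Theorem~\ref{thm:as}). The results of \cite{AFK} on the Ravine sequence concern $g=0$ and $\eta=0$. They require a strict form of \eqref{K1} and summable weighted errors. On the other hand, they allow variable step-sizes and give $o(\cdot)$ rates.
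\end{enumerate}

\subsection{A model result}
Take $s=1/L$, $e_k\equiv0$, $\eta=1$ and $w_0=x_0-s\nabla f(x_0)$. Follow Nesterov's rule for as long as desired. In order to stop at an index $N\ge2$, use $t_N=\frac12\big(1+\sqrt{1+8t_{N-1}^2}\big)$ in the last step. Then, after $N$ gradient evaluations and $N$ proximal steps,
\[
F(y_N)-\min F\le\frac{L\dist(x_0,S)^2}{2t_N^2}\le\frac{L\dist(x_0,S)^2}{N(N+1)} .
\]
For the same work, the classical bound for FISTA is $2L\dist(x_0,S)^2/(N+1)^2$.

\subsection{Contents}
Section~\ref{sec:comp} compares the two orders and contains the counterexample. Section~\ref{sec:dyn} rewrites \eqref{PRAG} as a discrete inertial system. Section~\ref{sec:conv} carries out the Lyapunov analysis. Section~\ref{sec:cases} treats particular parameters and proves optimality. Three auxiliary lemmas are given in the appendix.

\section{Comparison of the Nesterov and Ravine orders}\label{sec:comp}

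In this section $e_k\equiv0$. With the coefficients \eqref{coef}, the Nesterov order reads
\begin{equation}\tag{PNAG}\label{PNAG}
\begin{cases}
x_k=\prox_{sg}\big(y_k-s\nabla f(y_k)\big),\\[1mm]
y_{k+1}=x_k+\gamma_k(x_k-x_{k-1})+\beta_k(x_k-y_k).
\end{cases}
\end{equation}
Since $\gamma_1=0$, the sequence is determined by $y_1$. For $\eta=0$ this is FISTA.

\subsection{Cases where the two orders agree}
\begin{proposition}
\begin{enumerate}[(i)]
\item If $g=0$, then \eqref{PRAG} and \eqref{PNAG} coincide, with $w_k=x_k$.
\item Let $\eta=0$, let $\nabla f$ be affine, and let $w_0$ be given by \eqref{init}. Then the sequence $(y_k)$ of \eqref{PRAG} is the sequence $(x_k)$ of FISTA started from $x_0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Claim (i) is immediate. For (ii), set $y_0=x_0$. The affine map $T=\mathrm{Id}-s\nabla f$ commutes with extrapolation, so $y_{k+1}=\prox_{sg}\big(T(y_k+\gamma_k(y_k-y_{k-1}))\big)$.
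\end{proof}

\subsection{Failure of the Nesterov order}
\begin{theorem}\label{thm:cycle}
Let $Q\subset\R^2$ be the square with vertices $\pm(\frac32,-\frac12)$ and $\pm(\frac12,\frac32)$. Set
\[
f=\tfrac12\dist(\cdot,Q)^2,\qquad g=\tfrac12\norm{\cdot}_1,\qquad s=L=1 .
\]
Take $\eta=1$ and Nesterov's rule. There is a starting point $y_1$ for which \eqref{PNAG} satisfies $F(x_k)-\min F\ge\frac12$ and $F(y_k)-\min F\ge\frac12$ for every $k\ge1$.
\end{theorem}

\begin{proof}
Identify $\R^2$ with $\mathbb C$. Set $\nu=(3-\ii)/2$ and
\[
\chi(y)=\operatorname{Re}(y/\nu)-|\operatorname{Im}(y/\nu)| .
\]
The function $\chi$ is continuous, positively homogeneous and superadditive. From $1/\nu=(3+\ii)/5$ we get
\begin{equation}\label{chi}
\chi(1)=\tfrac25,\qquad \chi(2-\ii)=\tfrac65,\qquad\chi(3-2\ii)=\tfrac85 .
\end{equation}
The square $Q$ is the unit $\ell^1$ ball multiplied by $\nu$, and $y-\nabla f(y)$ is the projection of $y$ onto $Q$. This projection equals $\nu$ when $\chi(y)\ge1$. Soft thresholding gives $\prox_g(\nu)=1$. Both maps commute with multiplication by $\ii$. Hence
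\begin{equation}\label{lock}
x\in\{\pm1,\pm\ii\},\quad\chi(y/x)\ge1\quad\Longrightarrow\quad\prox_g\big(y-\nabla f(y)\big)=x .
\end{equation}
The second line of \eqref{PNAG} can be written
\begin{equation}\label{lin}
t_{k+1}y_{k+1}+t_ky_k=(t_{k+1}+2t_k-1)x_k-(t_k-1)x_{k-1}.
\end{equation}
The increments $\delta_k=t_{k+1}-t_k=\frac12+\sqrt{t_k^2+\frac14}-t_k$ decrease and belong to $]\frac12,1]$.

Fix a large integer $K$ and prescribe
\[
x_k=(-1)^{K-k}\quad(0\le k\le K),\qquad x_k=\ii^{\,k-K}\quad(k\ge K),\qquad y_{K+1}=1+2\ii .
\]
Define the other $y_k$ by solving \eqref{lin} forward and backward, and put $\lambda_k=y_k/x_k$. By \eqref{lock}, this is an orbit of \eqref{PNAG} provided that $\chi(\lambda_k)\ge1$ for all $k\ge1$.

\emph{Indices $k\le K$.} Equation \eqref{lin} gives $\lambda_K=3-2/t_K-2\ii\,t_{K+1}/t_K$, which tends to $3-2\ii$ as $K\to+\infty$. So $\chi(\lambda_K)\ge1$ for large $K$. For $k<K$, it gives
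\[
t_k\lambda_k=t_{k+1}\lambda_{k+1}+(t_{k+1}+3t_k-2).
\]
Since $\chi(1)>0$ and $t_{k+1}\ge t_k$, backward induction yields $\chi(\lambda_k)\ge1$.

\emph{Indices $k>K$.} Put $\varepsilon_k=y_k-(2-\ii)x_k$, so that $\varepsilon_{K+1}=0$. Inserting $x_{k\pm1}=\pm\ii x_k$ in \eqref{lin}, we find
\[
t_{k+1}\varepsilon_{k+1}+t_k\varepsilon_k=-(1+\ii+2\ii\delta_k)\,x_k .
\]
Multiply by $(-1)^k$ and sum from $K+1$. The partial sums of $(-1)^kx_k$ have modulus at most $\sqrt2$, and $(\delta_k)$ decreases. Abel summation therefore gives $t_k|\varepsilon_k|\le2+2\sqrt2$. Thus $|\lambda_k-(2-\ii)|\le5/t_K$ for all $k>K$. By \eqref{chi}, $\chi(\lambda_k)\ge1$ for all these indices when $K$ is large.

Finally, $\min F=F(0)=0$, while $\norm{x_k}_1=1$ and $\norm{y_k}_1\ge|\lambda_k|\ge|\nu|>1$.
\end{proof}

\section{The proximal Ravine method from a dynamic perspective}\label{sec:dyn}

\subsection{Second-order form and normalization}
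Eliminating $w_k$ from the deterministic method gives, for $k\ge2$,
\[
0\in y_{k+1}-y_k-\gamma_k(y_k-y_{k-1})+s\gamma_k\big(\nabla f(y_k)-\nabla f(y_{k-1})\big)+(1+\beta_k)s\big(\nabla f(y_k)+\partial g(y_{k+1})\big).
\]
The difference of gradients is the discrete Hessian-driven damping, and it involves only $f$. The over-relaxation multiplies the driving force by $1+\beta_k$ and leaves this damping unchanged. The inclusion is unaffected when a linear function is moved from $f$ to $g$, which leads to the following reduction.

\begin{lemma}\label{lem:norm}
The vector $p=\nabla f(x^\star)$ does not depend on $x^\star\in S$. Neither do the functions
\[
\tilde f=s\big(f-f(x^\star)-\dotp p{\cdot-x^\star}\big),\qquad
\tilde g=s\big(g-g(x^\star)+\dotp p{\cdot-x^\star}\big).
\]
They are non-negative, and $\tilde f+\tilde g=s(F-\min F)$. The sequence $(y_k,w_k+sp)$ follows \eqref{PRAG} for $(\tilde f,\tilde g)$, with step-size $1$ and errors $se_k$.
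\end{lemma}
\begin{proof}
Non-negativity follows from convexity and $-p\in\partial g(x^\star)$. Hence both functions vanish on $S$. In particular $\nabla\tilde f=0$ on $S$, and the independence claims follow. For the last claim, the argument of the proximal map is shifted by $\lambda p$ with $\lambda=(1+\beta_k)s$, and $\prox_{\lambda(g+\dotp p\cdot)}(x+\lambda p)=\prox_{\lambda g}(x)$. The same identity with $\lambda=s$ covers $y_1$.
\end{proof}

After a translation, all proofs below may therefore be carried out under the normalization
\begin{equation}\tag{N}\label{N}
s=1,\qquad L\le1,\qquad x^\star=w^\star=0,\qquad f\ge f(0)=0,\qquad g\ge g(0)=0 .
\end{equation}

\subsection{First-order form}
Assume \eqref{N}. Set $\kappa=1+\eta$ and
\[
a_k=\nabla f(y_k),\qquad \hat a_k=a_k+e_k=y_k-w_k,\qquad \xi_k=t_ky_k-(t_k-1)w_{k-1}.
\]
The proximal step in \eqref{PRAG} subtracts $(1+\beta_k)b_{k+1}$ from its argument, where $b_{k+1}\in\partial g(y_{k+1})$. Multiplying the second line of \eqref{PRAG} by $t_{k+1}$, we obtain
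\begin{equation}\label{xi}
\xi_{k+1}=\xi_k-\kappa t_k\hat a_k-(t_{k+1}+\eta t_k)\,b_{k+1}.
\end{equation}

To handle $g$ we use three auxiliary sequences, which the algorithm never computes. Put $z_1=y_1$. Given $z_k$, let $(u_k,z_{k+1})$ be the unique solution of the linear system
\begin{equation}\label{uz}
t_{k+1}y_{k+1}=(t_{k+1}-1)u_k+z_{k+1},\qquad \kappa t_k(u_k-y_k)=\eta(z_{k+1}-z_k).
\end{equation}
Define $v_k$ by $(\kappa t_k-\eta)v_k=\kappa t_ky_k-\eta z_k$. Then $v_1=y_1$, and \eqref{uz} implies
\begin{equation}\label{uv}
\kappa t_ku_k=(\kappa t_k-\eta)v_k+\eta z_{k+1},\qquad
(\kappa t_{k+1}-\eta)v_{k+1}=\kappa(t_{k+1}-1)u_k+z_{k+1}.
\end{equation}
Since $\kappa t_{k+1}-\eta\ge t_{k+1}$, the five points
\begin{equation}\label{order}
v_k,\quad u_k,\quad v_{k+1},\quad y_{k+1},\quad z_{k+1}
\end{equation}
lie on a segment in this order, some of them possibly equal. This is why a subgradient of $g$ at the \emph{extrapolated} point $y_{k+1}$ controls $g$ along $(u_k)$ and $(v_k)$.

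\section{Convergence properties of the stochastic proximal Ravine method}\label{sec:conv}

When randomness is present, we assume that $\cH$ is separable and that $w_0$ and the $e_k$ are square integrable. We set $\cF_k=\sigma(w_0,\dots,w_{k-1})$ and assume throughout that
\[
\E[e_k\mid\cF_k]=0 .
\]
We write $\sigma_k^2=\E[\norm{e_k}^2\mid\cF_k]$. The points $y_k,\xi_k,z_k,v_k$ are $\cF_k$-measurable. All the vectors introduced above are Lipschitz functions of $w_0$ and of finitely many errors, so they are square integrable.

\subsection{Convergence rate of the values}

\begin{theorem}\label{thm:values}
Assume \eqref{H}, and let $\eta\in[0,1]$ and $N\ge1$. Suppose that \eqref{K1} holds for $1\le k\le N-2$ and, if $N\ge2$, that
\begin{equation}\label{last}
t_N^2-t_N\le(1+\eta)\,t_{N-1}^2 .
\end{equation}
Then \eqref{PRAG} satisfies, for every $x^\star\in S$,
\[
\E\big[F(y_N)-\min F\big]\le\frac{\E\norm{w_0-w^\star}^2+16s^2\sum_{k=1}^{N-1}t_k^2\,\E\norm{e_k}^2}{2s\,t_N^2}.
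\]
\end{theorem}

\begin{proof}
We work under \eqref{N}. By Lemma~\ref{lem:coco},
\[
I(x,y):=f(x)-f(y)-\dotp{\nabla f(y)}{x-y}-\tfrac12\norm{\nabla f(x)-\nabla f(y)}^2\ge0 .
\]
Set
\[
h_k=I(y_k,0)=f(y_k)-\tfrac12\norm{a_k}^2,\qquad
P_k=t_k^2\big(h_k+\norm{a_k}^2\big)-t_k\dotp{a_k}{\xi_k},\qquad r_k=z_k-\xi_k ,
\]
and define the energy
\[
E_k=\kappa P_k+\tfrac12\norm{\xi_k}^2+\tfrac\eta2\norm{r_k}^2+t_k(\kappa t_k-\eta)\,g(v_k).
\]
Completing squares gives
\begin{align}
\kappa P_k+\tfrac12\norm{\xi_k}^2&=\kappa t_k^2h_k+\tfrac12\norm{\xi_k-\kappa t_ka_k}^2+\tfrac{\kappa(1-\eta)}2t_k^2\norm{a_k}^2,\label{sq1}\\
P_k+\tfrac12\norm{\xi_k}^2&=t_k^2f(y_k)+\tfrac12\norm{\xi_k-t_ka_k}^2 .\label{sq2}
\end{align}
In particular $E_k\ge0$. For $\eta=1$, \eqref{sq1} is the known energy of OGM, see \cite{PPR,JR}. As in \cite{BA}, we keep the inequalities for $f$ that are used in the smooth case. The last two terms of $E_k$ are the new ingredient.

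In Steps 1--5 we drop the index $k$ and denote the index $k+1$ by a prime. We also write
\[
c=w-u,\qquad d=z'-z,\qquad q=tc-r,\qquad \mu=t'+\eta t .
\]
By \eqref{uz},
\begin{equation}\label{rel}
r'=(t'-1)c,\qquad \kappa t\hat a=-\kappa tc-\eta d .
\end{equation}

\smallskip\noindent\emph{Step 1: the smooth term.} Since $y-a=w+e$, we have
\[
I(0,y')=\dotp{a'}{y'}-h'-\norm{a'}^2,\qquad
I(y,y')=h-h'-\norm{a'}^2+\dotp{a'}{y'-w-e}.
\]
Put
\[
J'=t'I(0,y')+t'(t'-1)I(y,y')\ge0,\qquad X=-t'(t'-1)\dotp{a'}e .
\]
As $\xi'=y'+(t'-1)(y'-w)$, we obtain
\begin{equation}\label{smooth}
P'+J'=t'(t'-1)h+X .
\end{equation}

\smallskip\noindent\emph{Step 2: the non-smooth term.} In view of \eqref{uz}, \eqref{uv} and \eqref{order}, Lemma~\ref{lem:seg} applies three times with $b'\in\partial g(y')$ and the endpoint $z'$:
\begin{align}
\kappa t^2g(u)&\le t(\kappa t-\eta)g(v)+\eta t\dotp{b'}{z'},\label{g1}\\
t'(\kappa t'-\eta)g(v')&\le\kappa t'(t'-1)g(u)+t'\dotp{b'}{z'},\label{g2}\\
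t'^2g(y')&\le t'(t'-1)g(u)+t'\dotp{b'}{z'}.\label{g3}
\end{align}
Since $0\le g(v_1)\le\dotp{w_0-y_1}{y_1}$, induction shows that all these values are finite and integrable.

\smallskip\noindent\emph{Step 3: an identity.} From \eqref{xi} we get $\mu\dotp{b'}{z'}=\dotp{\xi-\xi'-\kappa t\hat a}{z'}$. Using $z'-\xi'=r'$ and $z'-\xi=d+r$, this becomes
\begin{equation}\label{id1}
\mu\dotp{b'}{z'}+\tfrac12\norm{\xi'}^2-\tfrac12\norm{r'}^2
=\tfrac12\norm\xi^2-\kappa t\dotp{\hat a}\xi-\tfrac12\norm{d+r}^2-\kappa t\dotp{\hat a}{d+r}.
\end{equation}
Introduce
\[
D=\frac{1-\eta}{2\kappa}\norm{d-\kappa q}^2+\frac{\kappa\eta}2\norm q^2\ge0 .
\]
Then
\begin{equation}\label{id2}
\tfrac{\kappa}2t^2\norm c^2+D=\tfrac12\norm{d+r}^2+\kappa t\dotp{\hat a}{d+r}+\kappa t^2\norm{\hat a}^2+\tfrac\eta2\norm r^2 .
\end{equation}
Indeed, substitute $q=tc-r$ on the left and \eqref{rel} on the right. Both sides become
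\[
\kappa t^2\norm c^2-\kappa t\dotp cr+\tfrac\kappa2\norm r^2+\tfrac{1-\eta}{2\kappa}\norm d^2-(1-\eta)\dotp d{tc-r}.
\]
Now define
\begin{align*}
M'&=\kappa t^2\big(h+g(u)+\tfrac12\norm c^2\big)+t'\dotp{b'}{z'}+\tfrac12\norm{\xi'}^2-\tfrac12\norm{r'}^2,\\
Y&=\kappa t\dotp e{2ta-\xi}+\kappa t^2\norm e^2 .
\end{align*}
We sum \eqref{g1}, \eqref{id1} and \eqref{id2}, add $\kappa t^2h$ to both sides, and expand $\hat a=a+e$. The result is
\begin{equation}\label{main}
M'+D\le E+Y .
\end{equation}

\smallskip\noindent\emph{Step 4: two lower bounds for $M'$.} Suppose that $t'(t'-1)\le t^2$. By \eqref{smooth}, \eqref{g2}, \eqref{rel} and $h,g\ge0$,
\begin{equation}\label{cont}
E'+\kappa J'+\tfrac\kappa2\big(t^2-(t'-1)^2\big)\norm c^2\le M'+\kappa X .
\end{equation}
Suppose only that $t'(t'-1)\le\kappa t^2$. Then $\norm{r'}^2\le\kappa t^2\norm c^2$, and \eqref{sq2}, \eqref{smooth} and \eqref{g3} give
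\begin{equation}\label{stop}
t'^2F(y')\le M'+X .
\end{equation}

\smallskip\noindent\emph{Step 5: the errors.} We have $\E[Y\mid\cF_k]=\kappa t^2\sigma_k^2$. Let $\bar y$ be the point that would replace $y'$ if $e_k$ were zero. It is $\cF_k$-measurable, so $\E[\dotp{\nabla f(\bar y)}e\mid\cF_k]=0$. The proximal map and $\nabla f$ are nonexpansive, whence
\[
t'\norm{a'-\nabla f(\bar y)}\le t'(1+\gamma_k+\beta_k)\norm e=(t'-1+\kappa t)\norm e .
\]
Consequently $\E[X\mid\cF_k]\le(t'-1)(t'-1+\kappa t)\sigma_k^2$. In the first case of Step 4 we have $t'-1\le t$, and in the second $t'-1\le\sqrt2\,t$. Since $\kappa\le2$, we get respectively
\begin{equation}\label{noise}
\E[\kappa X+Y\mid\cF_k]\le8t^2\sigma_k^2\qquad\text{and}\qquad\E[X+Y\mid\cF_k]\le8t^2\sigma_k^2 .
\end{equation}

\smallskip\noindent\emph{Step 6: conclusion.} We have $\xi_1=v_1=y_1$, $r_1=0$ and $P_1=-I(0,y_1)\le0$. Thus $E_1$, and also $F(y_1)$ by \eqref{sq2}, are at most
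\[
\tfrac12\norm{y_1}^2+g(y_1)\le\tfrac12\norm{y_1}^2+\dotp{w_0-y_1}{y_1}\le\tfrac12\norm{w_0}^2 .
\]
This settles $N=1$. For $N\ge2$, combine \eqref{main} and \eqref{noise} with \eqref{cont} for $k\le N-2$, and with \eqref{stop} for $k=N-1$. We obtain
\[
t_N^2\,\E[F(y_N)]\le\tfrac12\E\norm{w_0}^2+8\sum_{k=1}^{N-1}t_k^2\,\E\norm{e_k}^2 .
\]
Lemma~\ref{lem:norm} translates this into the stated bound.
\end{proof}

\subsection{Almost sure rate and convergence of the iterates}

\begin{theorem}\label{thm:as}
Assume \eqref{H}, let $\eta\in[0,1]$, and let \eqref{K1} hold for all $k\ge1$. Suppose that
\begin{equation}\tag{$K_2$}\label{K2}
\sum_{k\ge1}t_k^2\sigma_k^2<+\infty\quad\text{almost surely}.
\end{equation}
Then the sequence generated by \eqref{PRAG} has the following properties.
\begin{enumerate}[(i)]
\item $F(y_k)-\min F=\mathcal O(1/t_k^2)$ almost surely.
\item If $t_k\to+\infty$, then $(y_k)$ converges weakly almost surely to an $S$-valued random variable.
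\end{enumerate}
\end{theorem}

\begin{proof}
We keep the preceding notation and restore the indices. Condition \eqref{K1} gives $t_{k+1}-1\le t_k$, so $t_k\le k$. It also gives $t_k^2-(t_{k+1}-1)^2\ge\frac12$, because this quantity is at least $t_{k+1}-1$ and at least $1-(t_{k+1}-1)^2$. Put $W_{k+1}=M_{k+1}+\kappa X_k$. By \eqref{main}, \eqref{cont} and \eqref{noise},
\[
W_{k+1}-E_{k+1}\ge J_{k+1}+\tfrac14\norm{c_k}^2,\qquad
\E[W_{k+1}+D_k\mid\cF_k]\le E_k+8t_k^2\sigma_k^2 .
\]
For $k\ge2$, the non-negative adapted sequence $U_k=W_k+\sum_{j<k}(D_j+t_j^2\norm{e_j}^2)$ therefore satisfies
\[
\E[U_{k+1}\mid\cF_k]\le U_k-(W_k-E_k)+9t_k^2\sigma_k^2 .
\]
By Lemma~\ref{lem:RS}, almost surely $(W_k)$ and $(E_k)$ converge and
\begin{equation}\label{sums}
\sum_{k\ge1}\big(J_{k+1}+D_k+\norm{c_k}^2+t_k^2\norm{e_k}^2\big)<+\infty .
\end{equation}

(i) Young's inequality and $\norm{a_{k+1}}^2\le2f(y_{k+1})$ give $|X_k|\le\frac12t_{k+1}^2F(y_{k+1})+t_k^2\norm{e_k}^2$. The right-hand side of \eqref{stop} equals $W_{k+1}-\eta X_k$. Hence
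\[
t_{k+1}^2F(y_{k+1})\le2W_{k+1}+2t_k^2\norm{e_k}^2,
\]
which is almost surely bounded.

(ii) By (i), the sequence $(t_ka_k)$ is almost surely bounded. By \eqref{sq1}, so is $(\xi_k)$. The definition of $\xi_{k+1}$ reads
\begin{equation}\label{avg}
y_{k+1}=\Big(1-\frac1{t_{k+1}}\Big)y_k+\frac1{t_{k+1}}\,\zeta_k,\qquad \zeta_k=\xi_{k+1}-(t_{k+1}-1)(a_k+e_k).
\end{equation}
Since $(\zeta_k)$ is bounded, so is $(y_k)$. By (i) and weak lower semicontinuity of $F$, its weak cluster points belong to $S$.

Next we subtract the energies attached to two minimizers, an idea due to Jang and Ryu \cite{JR}; see also \cite{BFN}. Let $x^\star,x^{\star\star}\in S$ and $\delta=x^\star-x^{\star\star}$. Before the translation to the origin, $E_k$ depends on the minimizer only through the term $\frac12\norm{\xi_k-\kappa t_ka_k-x^\star}^2$ of \eqref{sq1}. Thus $\dotp{\xi_k-\kappa t_ka_k}\delta$ converges almost surely. Moreover, by \eqref{sums} for each of the two minimizers,
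\[
t_k\dotp{a_k}\delta=t_kI(x^{\star\star},y_k)-t_kI(x^\star,y_k)\to0\qquad\text{and}\qquad t_ke_k\to0 .
\]
So $\dotp{\zeta_k}\delta$ converges. Since $\sum_k1/t_k=+\infty$, \eqref{avg} shows that $\dotp{y_k}\delta$ converges as well.

On a single event of probability one, this holds for all pairs in a countable dense subset of $S$. As $(y_k)$ is bounded, it then holds for all pairs in $S$. Taking for $x^\star$ and $x^{\star\star}$ two weak cluster points gives $\norm\delta^2=0$. Hence $(y_k)$ converges weakly. The limit is measurable because $\cH$ is separable.
\end{proof}

\subsection{Fast convergence of the subgradients towards zero}
In the Ravine order, $\nabla f$ and $\partial g$ are evaluated at the same point. The algorithm thus provides an element of $\partial F(y_k)$ at no extra cost.

\begin{theorem}\label{thm:grad}
Assume \eqref{H}, \eqref{K1} for all $k\ge1$, and \eqref{K2}. If $\eta<1$ and $sL<1$, then
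\[
\sum_{k\ge1}t_k^2\dist\big(0,\partial F(y_k)\big)^2<+\infty\quad\text{almost surely}.
\]
\end{theorem}

\begin{proof}
We work under \eqref{N}, where now $L<1$. Equations \eqref{xi} and \eqref{rel} give, with $\mu_k=t_{k+1}+\eta t_k$,
\[
\mu_k(\hat a_k+b_{k+1})=q_k-c_k-\Big(1-\eta+\frac{\eta\mu_k}{\kappa t_k}\Big)d_k .
\]
The right-hand side is square summable by \eqref{sums}. Indeed, if $\eta=0$, then $D_k=\frac12\norm{d_k-q_k}^2$. If $0<\eta<1$, then $D_k$ controls both $\norm{d_k}^2$ and $\norm{q_k}^2$, and $\mu_k\le3t_k$. Since $t_{k+1}\le\min(\mu_k,2t_k)$, we deduce that $\sum_kt_{k+1}^2\norm{a_k+b_{k+1}}^2<+\infty$.

Lemma~\ref{lem:coco} gives $I(x,y)\ge\frac{1-L}{2L}\norm{\nabla f(x)-\nabla f(y)}^2$. As $\sum_kJ_k<+\infty$, the right-hand side of
\[
t_{k+1}^2\norm{a_{k+1}-a_k}^2\le t_{k+1}(t_{k+1}-1)\norm{a_{k+1}-a_k}^2+2t_{k+1}\norm{a_{k+1}}^2+4t_k\norm{a_k}^2
\]
is summable. It remains to note that $a_{k+1}+b_{k+1}\in\partial F(y_{k+1})$.
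\end{proof}

\section{Application to particular parameter choices}\label{sec:cases}

In this section $(t_k)$ follows Nesterov's rule, except possibly in the last step. Thus $t_k\ge(k+1)/2$.

\subsection{Case 1: $\eta=0$}
This is the Ravine method followed by $\prox_{sg}$. Theorems~\ref{thm:values} and~\ref{thm:as} give the following statement.

\begin{corollary}
Assume \eqref{H}, $\eta=0$, $e_k\equiv0$ and $w_0=x_0-s\nabla f(x_0)$. Then
\[
F(y_k)-\min F\le\frac{2\dist(x_0,S)^2}{s(k+1)^2}\qquad\text{for all }k\ge1,
\]
and $(y_k)$ converges weakly to a point of $S$.
\end{corollary}

\subsection{Case 2: $\eta=1$}
For $n\ge1$ set $\vartheta_n=\frac12\big(1+\sqrt{1+8t_n^2}\big)$. Then $\vartheta_n^2-\vartheta_n=2t_n^2$. Also $\vartheta_n\ge\frac12+\sqrt2\,t_n$, so $2\vartheta_n^2\ge(n+1)(n+2)$. We recall the lower complexity bound for smooth problems.

\begin{theorem}[Drori \cite{Drori}]\label{thm:drori}
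Let $L,R>0$ and $n\ge1$, and let the dimension be sufficiently large. Consider a deterministic method that makes at most $n$ calls to $(f,\nabla f)$ and returns a point $\bar x$. The supremum of $f(\bar x)-\min f$, over the convex functions with $L$-Lipschitz gradient that have a minimizer within distance $R$ of the starting point, is at least $LR^2/(2\vartheta_n^2)$.
\end{theorem}

\begin{corollary}\label{cor:opt}
Assume \eqref{H}, and take $s=1/L$, $\eta=1$, $e_k\equiv0$ and $n\ge1$. Use Nesterov's rule for $t_1,\dots,t_n$, and $t_{n+1}=\vartheta_n$.
\begin{enumerate}[(i)]
\item If $\norm{w_0-w^\star}\le R$ for some $x^\star\in S$, then after $n$ gradient evaluations
\begin{equation}\label{opt}
F(y_{n+1})-\min F\le\frac{LR^2}{2\vartheta_n^2}.
\end{equation}
On this class of problems, no deterministic method making $n$ calls to $(f,\nabla f)$ has a smaller dimension-free guarantee, however many proximal steps it uses.
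\item If $\dist(x_0,S)\le R$ and $w_0=x_0-s\nabla f(x_0)$, then \eqref{opt} holds after $n+1$ gradient evaluations and $n+1$ proximal steps. Hence any dimension-free guarantee that a deterministic method achieves with $n$ calls to $(f,\nabla f)$ is achieved by \eqref{PRAG} with $n+1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Condition \eqref{last} holds with equality for $N=n+1$, so Theorem~\ref{thm:values} gives \eqref{opt}. For (ii) we also use \eqref{init}. Both classes contain the problems with $g=0$, for which $w^\star=x^\star$ and the proximal map is the identity. The lower bounds therefore follow from Theorem~\ref{thm:drori}.
\end{proof}

\begin{remark}
The points $y_1,\dots,y_n$ and $w_0,\dots,w_n$ do not depend on the horizon. A single run thus yields \eqref{opt} for every $n$. Each time an output is wanted, it costs one additional proximal step and no additional gradient. By Theorem~\ref{thm:as} the run itself converges weakly, in contrast with Theorem~\ref{thm:cycle}.
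\end{remark}

\subsection{Case 3: $\eta=1$ and non-vanishing noise}
With a suitable step-size we recover the optimal order of Lan \cite{Lan}, now with the optimal leading constant in the deterministic term.

\begin{corollary}
Let $f$ and $g$ satisfy \eqref{H}, and let $\dist(x_0,S)\le R$ with $R>0$. Take the coefficients of Corollary~\ref{cor:opt} and $N=n+1$. Let $w_0=x_0-s(\nabla f(x_0)+e_0)$ with $\E[e_0]=0$, and suppose that $\E\norm{e_k}^2\le\sigma^2$ for all $k\ge0$. If $1/s=L+2\sigma N^{3/2}/R$, then
\[
\E\big[F(y_N)-\min F\big]\le\frac{LR^2}{N^2}+\frac{4\sigma R}{\sqrt N}.
\]
\end{corollary}

\begin{proof}
Let $x^\star$ be the projection of $x_0$ onto $S$. Then $\E\norm{w_0-w^\star}^2\le R^2+s^2\sigma^2$. Moreover $2t_N^2\ge N^2$, and $2t_k^2\le t_N^2$ for $k<N$. Theorem~\ref{thm:values} bounds the expected error by $R^2/(sN^2)+4sN\sigma^2$. It remains to substitute the value of $s$.
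\end{proof}

\section{Conclusion, perspectives}
The equivalence of the Nesterov and Ravine methods does not survive the addition of a non-smooth term. Without over-relaxation, the two orders have the same guarantee. With the over-relaxation of OGM, the Nesterov order can cycle, while the Ravine order keeps the exact bound of the smooth case.

Three questions remain open. First, under the condition $\dist(x_0,S)\le R$ we lose at most one gradient evaluation against OptISTA, and we do not know whether a method that ignores the horizon can avoid this loss. Second, our proof uses convexity and smoothness of $f$ on the whole space, although every $y_k$ lies in $\dom g$. Third, we have kept the step-size constant, because the fixed point $w^\star$ moves with $s$.

\appendix
\section{Auxiliary lemmas}

\begin{lemma}[Robbins and Siegmund \cite{RS}]\label{lem:RS}
Let $U_k,A_k,Z_k$ be non-negative random variables adapted to $(\cF_k)$. Suppose that, almost surely, $\E[U_{k+1}\mid\cF_k]\le U_k-A_k+Z_k$ and $\sum_kZ_k<+\infty$. Then, almost surely, $(U_k)$ has a finite limit and $\sum_kA_k<+\infty$.
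\end{lemma}

\begin{lemma}[{\cite[Theorem 18.15]{BC}}]\label{lem:coco}
If $f:\cH\to\R$ is convex and $\nabla f$ is $L$-Lipschitz continuous, then for all $x,y\in\cH$
\[
f(x)\ge f(y)+\dotp{\nabla f(y)}{x-y}+\tfrac1{2L}\norm{\nabla f(x)-\nabla f(y)}^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:seg}
Let $g$ be convex with $g(0)=0$. Let $x\in\dom g$, $z\in\cH$, $\bar\theta\in\,]0,1]$, $y=(1-\bar\theta)x+\bar\theta z$ and $b\in\partial g(y)$. Then
\[
g\big((1-\theta)x+\theta z\big)\le(1-\theta)g(x)+\theta\dotp bz\qquad\text{for all }\theta\in[0,\bar\theta].
\]
\end{lemma}

\begin{proof}
Let $\ell=g(y)+\dotp b{\cdot-y}$. The function $g-\ell$ is convex and non-negative, and it vanishes at $y$. The point $m=(1-\theta)x+\theta z$ equals $(1-\theta/\bar\theta)x+(\theta/\bar\theta)y$. Hence
\[
(g-\ell)(m)\le(1-\theta/\bar\theta)(g-\ell)(x)\le(1-\theta)(g-\ell)(x),
\]
that is, $g(m)\le(1-\theta)g(x)+\theta\ell(z)$. Finally, $\ell(z)=\ell(0)+\dotp bz$ and $\ell(0)\le g(0)=0$.
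\end{proof}

\end{document}
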